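# Curvature and the Exact Performance Loss of On-Policy State Aggregation

Claude

*Autonomous unpublished manuscript*

Van Roy showed that approximate value iteration with state aggregation, weighted by the invariant distribution of its own greedy policy, loses at most twice the approximation error per period. We ask how this loss depends on the decision that is faced in each period. For every such decision problem we determine the worst-case loss exactly, over all dynamics, partitions, and discount factors. The loss is quadratic in the approximation error if and only if control costs are curved relative to relative entropy. Ordinary strong convexity can leave the linear bound unimproved. It also follows that, under an action gap, entropy regularization reduces the loss in the *unregularized* objective from linear to nearly quadratic, which Boltzmann exploration alone does not.

*Key words:* approximate value iteration; state aggregation; relative entropy; temporal-difference learning

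## 1. Preliminaries.

A *decision problem* $\mathcal D=(\mathcal U,c,q)$ consists of a compact metric action set $\mathcal U$, a continuous cost $c(u)$, and a distribution $q(u)$ over outcomes $1,\ldots,n$ that is continuous in $u$. Each outcome is assumed possible under some action. For $v\in\Re^n$, let
$$Q_v(u)=c(u)+q(u)^Tv,\qquad \varphi(v)=\min_u Q_v(u).$$
A minimizing action is *greedy for* $v$. Note that $\varphi(v+s\mathbf 1)=\varphi(v)+s$.

A Markov decision process (MDP) *of type* $\mathcal D$ has a finite state space $\mathcal S$ and a discount factor $\alpha\in(0,1)$. At state $x$, outcome $i$ carries a cost $a_i(x)$ and a next-state distribution $\rho_i(x,\cdot)$, both arbitrary. Costs and transition probabilities are thus
$$g_u(x)=c(u)+\sum_i q_i(u)a_i(x),\qquad p_{xy}(u)=\sum_i q_i(u)\rho_i(x,y).$$
For example, $u$ may be a service effort, and the outcome may say whether a job is completed. Every MDP with finitely many actions has this form, with $c=0$ and the outcome equal to the action.

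For a policy $\mu$ we write $g_\mu$, $P_\mu$, and $J_\mu=(I-\alpha P_\mu)^{-1}g_\mu$ as usual. The optimal cost-to-go function $J^*$ is the fixed point of the operator
$$(TJ)(x)=\min_u\Big(g_u(x)+\alpha\sum_y p_{xy}(u)J(y)\Big),$$
and a policy that attains these minima is greedy with respect to $J$. The excess cost of an action is $A(x,u)=g_u(x)+\alpha\sum_y p_{xy}(u)J^*(y)-J^*(x)$.

Let the columns of $\Phi$ be the indicators of partitions $\mathcal S_1,\ldots,\mathcal S_K$ of the state space. The *approximation error* is $\min_r\|J^*-\Phi r\|_\infty$. We call $(\tilde r,\mu,\pi)$ a *solution* if $\mu$ is greedy with respect to $\Phi\tilde r$, $\pi$ is an invariant distribution of $P_\mu$, and
$$\sum_{x\in\mathcal S_k}\pi(x)\,(T\Phi\tilde r-\Phi\tilde r)(x)=0\qquad\text{for all }k.\tag{1}$$
A solution is *proper* if every partition has positive probability. In that case (1) is the projected equation $\Phi\tilde r=\Pi_\pi T\Phi\tilde r$ of Van Roy [20]. The *performance loss* of a solution is
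$$(1-\alpha)\pi^T(J_\mu-J^*)=\sum_x\pi(x)A(x,\mu(x)).$$

## 2. Preview of results.

Van Roy [20, Theorem 5.1] proved that a proper solution loses at most $2\alpha\Delta$ when the approximation error is $\Delta$. The same guarantee holds for a policy that is greedy with respect to the best uniform approximation of $J^*$. When control costs are strongly convex, however, the latter policy loses only $O(\Delta^2)$. It is not clear that solutions of (1) should share this benefit, since $\Phi\tilde r$ can differ from $J^*$ by order $\Delta/(1-\alpha)$.

Let $L_{\mathcal D}(\Delta)$ be the supremum of the performance loss over all MDPs of type $\mathcal D$, all discount factors, all partitions with approximation error at most $\Delta$, and all proper solutions. Our main result is that, for every $\mathcal D$ and every $\Delta>0$,
$$L_{\mathcal D}(\Delta)=\min\Big\{2\Delta,\ \inf_{\tau>0}\big(b(\tau)+\tau\Psi(2\Delta/\tau)\big)\Big\}.\tag{2}$$
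Here $\Psi$ is an explicit function with $\Psi(s)\le s^2/8$, and
$$b(\tau)=\sup\Big\{\tau\,\mathrm{KL}\big(q(u')\,\|\,q(u)\big)-\big(Q_v(u')-Q_v(u)\big)\Big\},\tag{3}$$
where $\mathrm{KL}$ is relative entropy and the supremum is over $v\in\Re^n$, $u'\in\mathcal U$, and $u$ greedy for $v$. The function $b$ involves only a single decision.

Call $\tau_0=\sup\{\tau>0:b(\tau)=0\}$ the *curvature* of $\mathcal D$, with $\tau_0=0$ if the set is empty. Equation (2) implies
$$\lim_{\Delta\downarrow0}\frac{L_{\mathcal D}(\Delta)}{\Delta^2}=\frac1{2\tau_0}.$$
Positive curvature differs from strong convexity. If a service probability $u\in[0,1]$ is bought at cost $u^2$, then $L_{\mathcal D}(\Delta)=2\Delta$ exactly.

Curvature can also be supplied by the algorithm. Suppose there are at most $m$ actions per state and the action gap is $G$. We show that entropy-regularized solutions lose at most $5(\Delta^2/G)\log(mG/\Delta)$ in the original objective. The Boltzmann exploration scheme of [20] can lose nearly $\Delta$ however large $G/\Delta$ is. Finally, we show that temporal-difference learning attains the quadratic bound on average whether or not it converges.

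As in [20], loss is averaged under the invariant distribution. The lower bound in (2) concerns the worst solution, and the MDPs that approach it may have better solutions too.

## 3. Curvature.

Several methods are known to avoid amplifying the aggregation error by the horizon. They include robust aggregation (Petrik and Subramanian [12]), policy gradient methods (Russo [14]), and optimistic Q-learning (Dong et al. [3]). Like the bound of [20], their guarantees are linear in the error.

Faster rates have been derived from action gaps (Farahmand [6]), from stability conditions (Duan and Wainwright [4]), and from regularization (Liu et al. [10], Hong et al. [9]). These results rely on an accurate computed value function, on small Bellman residuals, or on approximation of Bellman targets. Closest to our setting, van der Laan and Kallus [19] prove local contraction of entropy-regularized fitted iteration under occupancy weights. Their bound multiplies the approximation error by a factor at least of order $1/(1-\alpha)$. We know of no earlier quadratic bound for (1) that is uniform in $\alpha$, and of no analogue of (2).

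The function $b$ is nonnegative and nondecreasing, and it may be infinite. The condition $b(\tau)=0$ says that a departure from a greedy action costs at least $\tau$ times the relative entropy it creates. This is a form of relative strong convexity (Lu et al. [11]). We call $\mathcal D$ *degenerate* if some greedy action gives some outcome probability zero. In that case $b(\tau)=\infty$ for all $\tau>0$.

We use the Gibbs variational inequality
$$q'^Tf-\tau\,\mathrm{KL}(q'\|q)\le\tau\log\sum_i q_ie^{f_i/\tau}.\tag{4}$$
It yields an inequality version of the exponential transformation used in linearly solvable control (Todorov [17]).

**Lemma 3.1.** *If $\mu$ is greedy with respect to $J$, $\nu$ is any policy, and $b(\tau)<\infty$, then, componentwise,*
$$e^{(TJ-J_\nu)/\tau}\le e^{b(\tau)/\tau}\,P_\mu e^{\alpha(J-J_\nu)/\tau}.$$

**Proof.** Fix $x$. Let $u=\mu(x)$, $u'=\nu(x)$, $v_i=a_i(x)+\alpha\sum_y\rho_i(x,y)J(y)$, and $f_i=\alpha\sum_y\rho_i(x,y)(J-J_\nu)(y)$. By (3) and (4),
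$$(TJ-J_\nu)(x)=Q_v(u)-Q_v(u')+q(u')^Tf\le b(\tau)+\tau\log\sum_i q_i(u)e^{f_i/\tau}.$$
Apply Jensen's inequality to each $e^{f_i/\tau}$. □

## 4. Using the invariant distribution.

Let $\Psi(0)=0$. For $s>0$, define
$$\omega=\frac{s}{e^s-1},\qquad \Psi(s)=\omega-1-\log\omega,\qquad I_s=[\omega-1,\ \omega-1+s].$$
The number $e^{\Psi(s)}$ is Specht's ratio [16], and the following property is classical.

**Lemma 4.1.** *For $\zeta\in I_s$, $e^{\zeta-\Psi(s)}\le1+\zeta$. Further, $\Psi(s)$ is the maximum of $\log Ee^\eta$ over mean-zero random variables $\eta$ with values in an interval of length $s$.*

**Proof.** Since $\omega+s=\omega e^s$, the inequality is an equality at both ends of $I_s$. It holds between them by convexity. Given $\eta$, choose a constant $z$ with $\eta+z\in I_s$. Then $e^{z-\Psi(s)}Ee^\eta\le1+z\le e^z$. Because $0\in I_s$, there is a mean-zero distribution on the two ends of $I_s$, and it attains equality. □

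Hoeffding's lemma [8] and a symmetric two-point distribution give $\log\cosh(s/2)\le\Psi(s)\le s^2/8$. Rescaling $\eta$ shows that $\Psi$ is nondecreasing and 1-Lipschitz. Monotonicity of power means shows that $\tau\Psi(s/\tau)$ is nonincreasing in $\tau$.

**Theorem 4.1.** *Let $(\tilde r,\mu,\pi)$ be a solution, let $\nu$ be any policy, and suppose $\min_r\|J_\nu-\Phi r\|_\infty\le\Delta$. For every $\tau>0$,*
$$(1-\alpha)\pi^T(J_\mu-J_\nu)\le b(\tau)+\tau\Psi(2\alpha\Delta/\tau)\le b(\tau)+\frac{\alpha^2\Delta^2}{2\tau}.$$
*If the solution is proper, the left-hand side is also at most $2\alpha\Delta$.*

**Proof.** Let $E$ denote expectation under $\pi$. Let $\xi=\Phi\tilde r-J_\nu$, and let $\bar\xi$ be its conditional mean given the partition. By (1), $\bar\xi$ is also the conditional mean of $T\Phi\tilde r-J_\nu$. As in [20], summing (1) gives $(1-\alpha)\pi^T\Phi\tilde r=\pi^Tg_\mu=(1-\alpha)\pi^TJ_\mu$. The quantity to be bounded is therefore $(1-\alpha)E\bar\xi$.

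Assume $b(\tau)<\infty$, and put $Z=Ee^{\bar\xi/\tau}$. Then
$$\begin{aligned}
Z&\le Ee^{(T\Phi\tilde r-J_\nu)/\tau}\\
&\le e^{b(\tau)/\tau}\,Ee^{\alpha\xi/\tau}\\
&\le e^{b(\tau)/\tau+\Psi(2\alpha\Delta/\tau)}\,Ee^{\alpha\bar\xi/\tau}\\
&\le e^{b(\tau)/\tau+\Psi(2\alpha\Delta/\tau)}\,Z^\alpha.
\end{aligned}\tag{5}$$
The first and last steps use Jensen's inequality. The second uses Lemma 3.1 and $\pi^TP_\mu=\pi^T$. The third applies Lemma 4.1 within each partition, over which $\xi$ varies by at most $2\Delta$. Take logarithms and use $E\bar\xi\le\tau\log Z$ to obtain the first claim.

The second claim is the bound of [20]. We have $T\Phi\tilde r-J_\nu\le\alpha P_\nu\xi$. For a proper solution this gives $\max\bar\xi\le\alpha\max\xi\le\alpha(\max\bar\xi+2\Delta)$, and the claim follows. □

The next theorem says that these bounds cannot be improved uniformly in $\alpha$ for any decision problem.

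**Theorem 4.2.** *Equation (2) holds for every decision problem $\mathcal D$ and every $\Delta>0$. The supremum is unchanged if $P_\mu$ is required to be irreducible.*

Theorem 4.1 supplies the upper bound. The lower bound is established in §5.

**Corollary 4.1.** *For every $\mathcal D$, $\lim_{\Delta\downarrow0}L_{\mathcal D}(\Delta)/\Delta^2=1/(2\tau_0)\in[0,\infty]$. If $\mathcal D$ is degenerate, then $L_{\mathcal D}(\Delta)=2\Delta$.*

**Proof.** For $\tau<\tau_0$, $L_{\mathcal D}(\Delta)\le\Delta^2/(2\tau)$. For $\tau>\tau_0$, we have $b(\tau)>0$, and monotonicity of the two terms in (2) gives
$$L_{\mathcal D}(\Delta)\ge\min\{2\Delta,\ b(\tau),\ \tau\Psi(2\Delta/\tau)\}.$$
The right-hand side is asymptotic to $\Delta^2/(2\tau)$. In the degenerate case $b\equiv\infty$. □

Positive curvature also removes the two difficulties that motivate exploration in [20]. The quadratic bound does not require a proper solution, and a solution always exists. The existence argument follows de Farias and Van Roy [2].

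**Theorem 4.3.** *If $\tau_0>0$, then every MDP of type $\mathcal D$ has a solution for every partition.*

**Proof.** By (3), all actions greedy for $v$ have the same outcome distribution. By compactness, that distribution is continuous in $v$. Hence the transition matrix $P_r$ of a policy greedy with respect to $\Phi r$ is continuous in $r$. Consider the map
$$(r,\pi)\mapsto\big(r+\Phi^T\mathrm{diag}(\pi)(T\Phi r-\Phi r),\ P_r^T\pi\big).$$
It sends the product of the box $\|r\|_\infty\le\max|g|/(1-\alpha)$ and the probability simplex into itself. Brouwer's theorem provides a fixed point. □

The proofs of Theorems 4.1 and 4.3 remain valid when the decision problem varies with the state, with $b$ replaced by its maximum over states.

## 5. A worst-case construction.

We now prove the lower bound in Theorem 4.2. For each exponent $1/\tau$, there is a local configuration that makes (5) nearly tight. The difficulty is that these configurations differ from one exponent to another, while we need a single finite stationary process. We combine them using a theorem of Pólya [13], in the following form:

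*If a real Laurent polynomial $S$ is positive on $(0,\infty)$, then $(1+t)^NS(t)$ has nonnegative coefficients for all large $N$.*

Step 2 below is an elementary instance of the positivity principles studied by Einsiedler et al. [5].

Let $\Lambda(\Delta)$ denote the right-hand side of (2). We may assume it is positive, so that $q$ is not constant. Since $\Lambda$ is continuous, it suffices to prove $L_{\mathcal D}(\Delta)\ge\ell$ whenever $\Delta'<\Delta$ and $\ell\in(0,\Lambda(\Delta'))$ is rational. We assume until Step 5 that $\mathcal D$ is not degenerate.

*Step 1: Blocks.* A *block* consists of

- vectors $v,f\in\Re^n$ with $\varphi(v-f)=\varphi(v)$, and an action $u$ greedy for $v$;
- for each outcome $i$, a finitely supported distribution $R_i$ on the rationals with mean $f_i$;
- a mean-zero random variable $\eta$ that takes finitely many rational values in an interval of length $2\Delta'$.

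Any $f$ satisfies the first condition after a suitable constant is added to it. Let $F$ have distribution $\sum_iq_i(u)R_i$, and define
$$\chi(\theta)=\frac{Ee^{\theta\eta}-Ee^{\theta(\ell+F)}}{\theta},\qquad \chi(0)=-\ell-EF.$$
This function is continuous. We find blocks with $\chi>0$ in three ranges.

(a) *One block serves all $\theta\le0$.* Take any $v$, a greedy $u$, and an action $u'$ with $q(u')\ne q(u)$. Let $\eta=0$, and let $f$ equal $s(q(u')-q(u))$ plus the required constant. Then
$$-EF=Q_{v-f}(u)-\varphi(v-f)\ge Q_v(u)-Q_v(u')+s\|q(u')-q(u)\|_2^2.$$
For large $s$ this exceeds $\ell$. Jensen's inequality then gives $\chi>0$ on $(-\infty,0]$.

(b) *One block serves all sufficiently large $\theta$.* Take $f=0$, with every $R_i$ concentrated at zero. Let $\eta$ exceed $\ell$ with positive probability, which is possible because $\ell<2\Delta'$.

(c) *Each $\theta>0$ is served by some block.* Put $\tau=1/\theta$. Given $v,u,u'$ as in (3) and a positive distribution $\hat q$, let $f_i=\tau\log(\hat q_i/q_i(u))-s$, where $s$ is the required constant. Then $-\tau\log\sum_iq_i(u)e^{f_i/\tau}=s$. The inequality $Q_v(u)=\varphi(v-f)\le Q_{v-f}(u')$ gives
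$$s\ge\tau\sum_iq_i(u')\log\frac{\hat q_i}{q_i(u)}-\big(Q_v(u')-Q_v(u)\big).$$
Let $\hat q$ approach $q(u')$, and concentrate each $R_i$ near $f_i$. This shows that the supremum of $-\tau\log Ee^{F/\tau}$ over blocks is at least $b(\tau)$. By Lemma 4.1, the supremum of $\tau\log Ee^{\eta/\tau}$ is $\tau\Psi(2\Delta'/\tau)$. The two suprema sum to more than $\ell$, so some block has $\chi(\theta)>0$.

By compactness, there are blocks $1,\ldots,k$, possibly with repetitions, and points $-\infty=\theta_0<\theta_1<\cdots<\theta_k=\infty$ such that $\chi_j(\theta)>0$ for all real $\theta\in[\theta_{j-1},\theta_j]$. We add a block $0$ in which $f$, $F$, and $\eta$ all vanish.

*Step 2: Balancing the blocks.* Let $M$ be a common denominator of $\ell$ and all values of the variables $\eta_j$ and $F_j$. Put $t=e^{\theta/M}$ and $t_j=e^{\theta_j/M}$. The Laurent polynomial
$$X_j(t)=\frac{Et^{M\eta_j}-Et^{M(\ell+F_j)}}{t-1}$$
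has the sign of $\chi_j(\theta)$. Note that $-X_0(t)=1+t+\cdots+t^{M\ell-1}$.

Define $S_1=X_1$ and $S_{j+1}=S_j+(t/t_j)^{N_j}X_{j+1}$. Suppose $S_j>0$ on $(0,t_j]$. We claim that $S_{j+1}(t)>0$ for all finite $t\in(0,t_{j+1}]$ when the integer $N_j$ is large. Both summands are positive on a fixed neighborhood of $t_j$. To its left, the ratio of the second summand to the first tends to zero uniformly as $N_j$ grows. To its right, up to $t_{j+1}$, the reciprocal ratio does. Uniformity near $0$ and $\infty$ holds because rational functions grow at most polynomially there. This proves the claim, so we can make $S_k$ positive on $(0,\infty)$.

Write $S_k=\sum_{j\ge1}Y_jX_j$, where each $Y_j$ is a monomial with a positive coefficient. By Pólya's theorem, for large $N$ the Laurent polynomials
$$m_0=(1+t)^NS_k,\qquad m_j=-(1+t)^NX_0Y_j\quad(j\ge1)$$
have nonnegative coefficients. They satisfy $\sum_{j\ge0}m_jX_j=0$.

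Draw a pair $(j,z)$ with probability proportional to the coefficient of $t^{Mz}$ in $m_j$. Then draw $\eta$ and $F$ independently from block $j$. Multiplied by $t-1$, the last identity equates two generating functions. It says that
$$z+\eta\quad\text{and}\quad z+F+\ell\quad\text{have the same distribution.}\tag{6}$$

*Step 3: The MDP.* Call $\sigma=(j,z,\eta)$ a *plan*, and call $z+\eta$ its *level*. Let $w$ be the distribution of plans just described. Given $\sigma$ and $F$, draw a new plan $\sigma'$ from $w$ conditioned on having level $z+F+\ell$. By (6) this is well defined, and $\sigma'$ again has distribution $w$.

The states are the triples $x=(\sigma,F,\sigma')$ of positive probability, and $\pi$ is their distribution. Two states share a partition when they differ only in the entry $\eta$ of $\sigma$.

Fix such a state, and let primes refer to $\sigma'$ and its block. Outcome $i$ costs
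$$a_i(x)=v_i'-\varphi(v')-\eta.$$
It leads to $(\sigma',F',\sigma'')$, where $F'$ is drawn from $R_i'$ and $\sigma''$ is drawn from $w$ conditioned on level $z'+F'+\ell$. This level has positive probability because $q_i(u')>0$. Let $\mu(x)=u'$.

Since $\sigma'$ has distribution $w$, $\pi$ is invariant under $\mu$. The policy $\mu$ is greedy with respect to the zero function, and $(T0)(x)=-\eta$ has mean zero on each partition. Thus $(0,\mu,\pi)$ is a proper solution for every $\alpha$, with $\pi^Tg_\mu=0$.

All states are recurrent under $\mu$, and states in one partition have the same successors. Each partition therefore lies in one recurrent class. We restrict the MDP to a single class and renormalize $\pi$. This preserves the solution and makes $P_\mu$ irreducible.

*Step 4: Error and loss.* Let $T_1$ denote $T$ with $\alpha=1$, and let $h(x)=-(z+\eta+F)$. This function varies by at most $2\Delta'$ over each partition. After outcome $i$, its expected next value is $-(z'+\eta')-f_i'$. Hence
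$$(T_1h)(x)=\varphi(v'-f')-\varphi(v')-\eta-(z'+\eta')=h(x)-\ell,\tag{7}$$
where we used $z'+\eta'=z+F+\ell$.

For $\alpha<1$, write $J^*=h_\alpha-\ell\mathbf 1/(1-\alpha)$. By (7), $T$ moves $h-\ell\mathbf 1/(1-\alpha)$ by at most $(1-\alpha)\|h\|_\infty$. Contraction then gives $\|h_\alpha-h\|_\infty\le\|h\|_\infty$. Any limit point $\hat h$ of $h_\alpha$ as $\alpha\uparrow1$ satisfies $T_1\hat h=\hat h-\ell\mathbf 1$.

Let $\nu$ attain the minima in $T_1h$. Then $\hat h-h\le P_\nu(\hat h-h)$. Greedy actions give every outcome positive probability, so $P_\nu$ is irreducible, and $\hat h-h$ must be constant. The approximation error is therefore below $\Delta$ for $\alpha$ near $1$. The performance loss is $\ell-(1-\alpha)\pi^Th_\alpha$, which tends to $\ell$.

*Step 5: The degenerate case.* Let $u$ be greedy for $v$ with $q_i(u)=0$, and let $\mathbf 1_i$ be the $i$th unit vector. The function $s\mapsto\varphi(v)-\varphi(v-s\mathbf 1_i)$ is continuous, vanishes at $0$, and tends to infinity. Choose $s>0$ at which it equals $2\ell$.

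Let block $1$ have $f=s\mathbf 1_i-2\ell\mathbf 1$ and $\eta=0$, with the distributions for all outcomes other than $i$ concentrated at $-2\ell$. Then $\chi_1(\theta)=(1-e^{-\theta\ell})/\theta$ is positive everywhere. Let block $2$ be the block from (b), and concentrate all distributions of block $0$ at zero. Carry out Step 2 with $N_1/M>s$. In Step 3, keep a recurrent class on which $h$ attains its minimum.

It remains to define the transition after outcome $i$ at states where $\sigma'$ belongs to block $1$. The policy $\mu$ never uses this transition. Equation (7) requires only that the expected next value of $h$ be $-(z'+s-2\ell)$. This number is strictly less than $-(z'-2\ell)$, the value of $h$ after any other outcome. It is strictly greater than $\min h$, because the largest shift $z$ in block $2$ exceeds the largest in block $1$ by $N_1/M$. We can therefore choose this transition to have the required mean and full support.

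Every policy now permits every transition that $\mu$ permits. Hence $P_\nu$ is irreducible, and Step 4 applies. This completes the proof of Theorem 4.2. □

## 6. Simple examples.

*Entropic costs.* Let $\mathcal U$ be the simplex on $n\ge2$ outcomes, with $q(u)=u$ and $c(u)=\beta\sum_iu_i\log(nu_i)$ for some $\beta>0$. For greedy $u$, $Q_v(u')-Q_v(u)=\beta\,\mathrm{KL}(u'\|u)$. Thus $b(\tau)$ is zero for $\tau\le\beta$ and infinite otherwise, and $L_{\mathcal D}(\Delta)=\beta\Psi(2\Delta/\beta)$.

*Service control.* Let $q(u)=(u,1-u)$ and $c(u)=\kappa u^2/2$ for $u\in[\underline u,1-\underline u]$, where $\kappa>0$ and $0\le\underline u<1/2$. For greedy $u$,
$$Q_v(u')-Q_v(u)\ge\kappa(u'-u)^2/2,$$
with equality when $u$ is interior. For $\underline u>0$, the relative entropy is at most $(u'-u)^2/(2\underline u(1-\underline u))$, and this is asymptotically tight as $u,u'\downarrow\underline u$. Hence $\tau_0=\kappa\underline u(1-\underline u)$ and
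$$L_{\mathcal D}(\Delta)\sim\frac{\Delta^2}{2\kappa\underline u(1-\underline u)}\qquad(\Delta\downarrow0).$$
For $\underline u=0$ the problem is degenerate, so $L_{\mathcal D}(\Delta)=2\Delta$.

By contrast, a policy greedy with respect to the best uniform approximation has excess cost at most $\max_{s\ge0}(2\Delta s-\kappa s^2/2)=2\Delta^2/\kappa$, for every $\underline u$. Solutions of (1) can thus be worse than that policy by an unbounded factor.

*Free actions.* If $c=0$, every action is greedy for $v=0$. Then $b(\tau)=\tau D$, where $D=\sup_{u,u'}\mathrm{KL}(q(u')\|q(u))$. Consequently
$$L_{\mathcal D}(\Delta)=2\Delta\min\Big\{1,\ \inf_{s>0}\frac{D+\Psi(s)}{s}\Big\}\le\sqrt{2D}\,\Delta.$$

*Preselected weights.* Curvature does not remove the dependence on $\alpha$ under arbitrary weights. We adapt an example of Tsitsiklis and Van Roy [18], using entropic costs with $n=2$. At states 1 and 2, outcome $i$ is free and leads to state $i$. State 3 leads to state 1 at cost $2\Delta$, and state 4 leads to state 2 at cost $-2\Delta$. Then $J^*=(0,0,2\Delta,-2\Delta)$.

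Use partitions $\{1,3\}$ and $\{2,4\}$, with all projection weight on states 3 and 4. The fixed point is $\tilde r_1=-\tilde r_2=2\Delta/(1-\alpha)$. With $s=2\alpha\Delta/((1-\alpha)\beta)$, its greedy policy loses
$$\beta(s\tanh s-\log\cosh s)\sim\frac{2\alpha^2\Delta^2}{(1-\alpha)^2\beta}\qquad(\Delta\downarrow0).$$
The invariant distribution therefore saves two factors of the horizon here, where it saves one in [20].

## 7. Exploration.

Consider an ordinary MDP with at most $m\ge2$ actions per state. It has *action gap* $G>0$ if, at each state, all actions but one satisfy $A(x,u)\ge G$. Define
$$(T_\tau J)(x)=-\tau\log\sum_u\exp\Big(-\frac1\tau\Big(g_u(x)+\alpha\sum_yp_{xy}(u)J(y)\Big)\Big).$$
This is the dynamic programming operator of a regularized MDP (see Geist et al. [7]). There one chooses a distribution over actions, and $\tau$ times its entropy $H$ is subtracted from the cost. Greedy policies are Boltzmann policies, and the curvature is at least $\tau$.

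By Theorem 4.3, Equation (1) with $T_\tau$ in place of $T$ has a solution. We evaluate its policy in the original MDP. In the next theorem, $J_\mu$, $J^*$, $A$, and the approximation error all refer to the original costs.

**Theorem 7.1.** *If the approximation error is at most $\Delta$, every solution for $T_\tau$ satisfies*
$$(1-\alpha)\pi^T(J_\mu-J^*)\le\frac{\Delta^2}{\tau}+2\tau\sum_x\pi(x)\log\sum_ue^{-A(x,u)/(2\tau)}.$$
*If the MDP has action gap $G\ge\Delta>0$ and $\tau=G/(4\log(mG/\Delta))$, the loss is at most $5(\Delta^2/G)\log(mG/\Delta)$.*

**Proof.** Let $\ell$ denote the loss, and let $\bar H=\sum_x\pi(x)H(\mu(x,\cdot))$. Apply Theorem 4.1 in the regularized MDP, taking $\nu$ to be a deterministic optimal policy of the original MDP. This policy has zero entropy, so its regularized cost-to-go is $J^*$. We obtain $\ell-\tau\bar H\le\Delta^2/(2\tau)$. By (4),
$$\tau H(\mu(x,\cdot))\le\frac12\sum_u\mu(x,u)A(x,u)+\tau\log\sum_ue^{-A(x,u)/(2\tau)}.$$
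Averaging under $\pi$ and rearranging proves the first claim.

Now let $s=\log(mG/\Delta)\ge\log2$. The first term of the bound equals $4s\Delta^2/G$. The second is at most $2\tau(m-1)(\Delta/(mG))^2\le\Delta^2/(8Gs)\le s\Delta^2/G$. □

A margin condition can replace the gap. Suppose that, under the invariant distributions of all stochastic policies, the probability of a state whose gap is below $s$ is uniformly $O(s^\beta)$. The second term is then $O(\tau^{1+\beta})$. Taking $\tau=\Delta^{2/(2+\beta)}$ gives a loss of $O(\Delta^{(2+2\beta)/(2+\beta)})$.

The scheme of [20, §7] also follows a Boltzmann policy, but its operator $T^\epsilon$ averages the action values under that policy and has no entropy term. Asadi and Littman [1] observed that such operators can have several fixed points. The next result shows that this scheme gains nothing in order from an action gap.

**Theorem 7.2.** *For all $\Delta>0$, $n\ge1$, and $\alpha\in(0,1)$, there are an MDP with at most two actions per state and action gap $G\ge(n+2)\alpha^{n+1}\Delta$, and a partition with approximation error $\Delta$, with the following property. For every $\epsilon>0$, the equation $\Phi\tilde r=\Pi_{\pi^\epsilon_{\tilde r}}T^\epsilon\Phi\tilde r$ of [20] has a solution with performance loss at least $\alpha^{n+1}\Delta$.*

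**Proof.** The states are $0,\ldots,n+1$. Each state $x\in\{1,\ldots,n\}$ forms its own partition and moves to $x+1$. The move costs $-2\alpha\Delta$ if $x=n$ and is otherwise free.

States $0$ and $n+1$ share a partition and have two actions. The first leads to state $0$, at cost $0$ from state $0$ and $2\Delta$ from state $n+1$. The second leads to state $1$ and costs $G$ more, where
$$G=(\alpha+\cdots+\alpha^n+2\alpha^{n+1})\Delta.$$
Then $J^*$ vanishes except that $J^*(n+1)=2\Delta$, and the action gap is $G$.

Assign the value $r=\Delta/(1-\alpha)$ to the shared partition and $\alpha^{n+1-x}(r-2\Delta)$ to each other state $x$. Since $\alpha r=G+\alpha^{n+1}(r-2\Delta)$, the two actions tie. Each is chosen with probability $1/2$, and the invariant distribution is uniform. The equation on the shared partition reads $r=\Delta+\alpha r$, which holds. The remaining equations hold by construction. The loss is $G/(n+2)$. □

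## 8. Computation.

Consider temporal-difference learning with a constant step size $\gamma$ and $r^{(0)}=0$. At state $x_t\in\mathcal S_k$, it takes an action $u_t$ that is greedy with respect to $\Phi r^{(t)}$. It then adds $\gamma\delta_t$ to the $k$th parameter, where $\delta_t=(T\Phi r^{(t)})(x_t)-r_k^{(t)}$. The following bound does not depend on the number of states or on any mixing time.

**Theorem 8.1.** *Suppose costs lie in $[0,(1-\alpha)B]$ and the approximation error is at most $\Delta$. If $0<\Delta\le\tau\le B$ and $0<\gamma\le\tau^2/(3B^2)$, then for every initial state and every $N\ge1$,*
$$\frac1N\sum_{t=0}^{N-1}EA(x_t,u_t)\le b(\tau)+\tau\Psi(2\Delta/\tau)+\frac{3\gamma B^2}{\tau}+\frac{5KB}{\gamma N}.$$

**Proof.** Assume $b(\tau)<\infty$. The parameters stay in $[0,B]$, so $|\delta_t|\le B$. Let $\xi_t=\Phi r^{(t)}-J^*$, and let $E_t$ denote expectation given the history through $x_t$. Put
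$$s=2\Delta/\tau,\qquad \kappa=\gamma B^2/\tau^2,\qquad M=e^{\Psi(s)+\kappa}<3,\qquad C=\frac{b(\tau)+\gamma B+\tau\log M}{1-\alpha}.$$
Let $r_k^*=\min_{\mathcal S_k}J^*+\tau\max I_s\ge0$. Then $\zeta(x)=(r_k^*-J^*(x))/\tau$ lies in $I_s$ for $x\in\mathcal S_k$. Define
$$W_{t,k}=e^{(r_k^{(t)}-r_k^*-C)/\tau-\kappa},\qquad V_t=\sum_kW_{t,k},\qquad Z_t=e^{(\xi_t(x_t)-C)/\tau}.$$

Let $x_t\in\mathcal S_k$, so that $Z_t=W_{t,k}e^{\zeta(x_t)+\kappa}$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $V_{t+1}-V_t\le\gamma W_{t,k}(\delta_t/\tau+\kappa)$. With Lemma 4.1, this gives
$$Z_te^{\delta_t/\tau}\ge W_{t,k}\big(1+\zeta(x_t)+\kappa+\delta_t/\tau\big)\ge\frac{Z_t}{M}+\frac{V_{t+1}-V_t}{\gamma}.$$
On the other hand, Lemma 3.1 and $\|\xi_{t+1}-\xi_t\|_\infty\le\gamma B$ give $Z_te^{\delta_t/\tau}\le E_tZ_{t+1}^\alpha/M$. Therefore
$$Z_t+M(V_{t+1}-V_t)/\gamma\le E_tZ_{t+1}^\alpha.$$
We have $V_0\le K$. Lemma 4.1 also gives $Z_N\le3MV_N$, so $Z_N^\alpha\le1+MV_N/\gamma$. Summing over $t$ yields $\sum_{t<N}E(Z_t-Z_t^\alpha)\le3K/\gamma+1$. Since $Z-Z^\alpha\ge(1-\alpha)\log Z$,
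$$(1-\alpha)\sum_{t<N}E\xi_t(x_t)\le N(1-\alpha)C+\tau(3K/\gamma+1).$$

Finally,
$$A(x_t,u_t)=\delta_t+\xi_t(x_t)-\alpha E_t\xi_t(x_{t+1})\le\delta_t+\xi_t(x_t)-\alpha E_t\xi_{t+1}(x_{t+1})+\gamma B.$$
We have $\sum_{t<N}\delta_t\le KB/\gamma$, $\xi_0\le0$, and $\xi_N\ge-B$. It follows that
$$\sum_{t<N}EA(x_t,u_t)\le N\big((1-\alpha)C+\gamma B\big)+KB/\gamma+B+\tau(3K/\gamma+1).$$
Substitute for $C$, and use $\tau\le B$ and $\gamma\le1/3$. □

With $\gamma$ of order $N^{-1/2}$, the last two terms of the bound vanish at rate $N^{-1/2}$. Unlike the agent of Dong et al. [3], this algorithm needs to evaluate $T$ at the states it visits.

## 9. Extensions and open issues.

Van Roy [20] asked whether invariant weights could reduce the granularity needed in discretization. Suppose the states lie in $[0,1]^d$ and $J^*$ is 1-Lipschitz in the maximum norm. A grid of $N^d$ cubes has approximation error at most $1/(2N)$. With curvature $\tau_0>0$, the loss is at most $1/(8\tau_0N^2)$ for every $\alpha$. A loss of $\epsilon$ therefore requires only $O((\tau_0\epsilon)^{-d/2})$ cells, compared with $O(\epsilon^{-d})$ from the linear bound. The first-order lower bound of Saldi et al. [15] does not conflict with this, because it concerns policies that are constant on cells and a cost without curvature.

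Three questions remain open. We have determined the supremum over discount factors, but not the worst case for each fixed $\alpha$. We do not know whether the best solution of (1) can always beat (2). Nor do we know whether the logarithm in Theorem 7.1 is necessary.

The exact formula carries over to an average-cost objective. Set $\alpha=1$, and consider MDPs with a given pair $(h^*,\lambda^*)$ satisfying $Th^*=h^*+\lambda^*\mathbf 1$. Replace $T\Phi\tilde r$ in (1) by $T\Phi\tilde r-\tilde\lambda\mathbf 1$, where $\tilde\lambda$ is a further unknown.

**Theorem 9.1.** *Over such MDPs of type $\mathcal D$, partitions with $\min_r\|h^*-\Phi r\|_\infty\le\Delta$, and proper solutions, the supremum of $\pi^Tg_\mu-\lambda^*$ is the right-hand side of (2).*

**Proof.** Summing the equations gives $\tilde\lambda=\pi^Tg_\mu$. Let $\xi=\Phi\tilde r-h^*$. The conditional mean of $T\Phi\tilde r-Th^*$ given the partition is $\bar\xi+\tilde\lambda-\lambda^*$. The proof of Lemma 3.1 gives $e^{(T\Phi\tilde r-Th^*)/\tau}\le e^{b(\tau)/\tau}P_\mu e^{\xi/\tau}$, so (5) becomes
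$$e^{(\tilde\lambda-\lambda^*)/\tau}Z\le e^{b(\tau)/\tau+\Psi(2\Delta/\tau)}Z.$$
Also, $\max\bar\xi+\tilde\lambda-\lambda^*\le\max\xi\le\max\bar\xi+2\Delta$. These inequalities give the upper bound. For the lower bound, use the MDPs of §5. By (7), they have $h^*=h$, $\lambda^*=-\ell$, and $\tilde\lambda=0$. □
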